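# Expected Error Analysis for Over-Sized Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a learner is confined to the Boolean circuits with $s$ gates, where $s$ may be far larger than the (non-constant) target requires. It returns a uniformly random circuit among those that fit a noise-free sample of size $m$. This paper determines what the superfluous gates cost, for gates of bounded fan-in that may read any earlier node and may negate their inputs. The answer depends on one number, the average sensitivity $\lambda$ of a gate.

When $\lambda<1$ (for instance, for AND gates with three inputs), the cost does not grow with $s$. For every instance distribution, the expected error is within a constant factor, and an additive $O(\ln m/m)$, of the Occam bound for the *smallest* circuit that computes the target. To reach a fixed error, $(\ln\ln s)^{1+o(1)}$ further examples suffice when $\lambda=1$, and $O(\ln s)$ suffice when $\lambda>1$. Both orders are necessary for balanced targets under the uniform distribution on a slowly growing number of attributes. In that setting, for small targets and the sixteen two-input gates, we find the limiting learning curve: the error drops from $\frac12$ to $0$ at $5\log_2\ln s$ examples. No independence between hypotheses is assumed.

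## 1 Introduction

A learner who does not know how complex the target is has to decide how large a *model*, or set of available hypotheses, to search. A small model may fail to contain the target. A large model contains many hypotheses that fit the sample by accident. For circuits with $s$ gates, the classical guarantee for a consistent hypothesis needs on the order of $s\ln s$ examples (Blumer et al., 1987). This suggests that $s$ has to be chosen with care.

Scheffer and Joachims (1999) questioned this conclusion. They studied the learner that breaks ties between empirical error minimizers uniformly at random, and assumed that the empirical errors of distinct hypotheses are independent. They showed that its expected error converges as the model grows, provided that the distribution of error rates in the model stays fixed. They therefore attributed over-fitting to a thinning of the tails of that distribution, rather than to model size.

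This leaves open what happens when an actual hypothesis language grows. Its hypotheses are strongly dependent, and its distribution of error rates changes with its size. We answer the question for Boolean circuits, one of the first languages for which generalization was explained by counting the hypotheses that fit (Patarnello & Carnevali, 1987). Earlier work is discussed in Section 5.

**Scope of this paper.** In Section 3, we show that for noise-free, non-constant targets and gate sets closed under input negation there are three regimes. In the first, an arbitrarily large model inherits the guarantee of the best-sized one, up to a constant factor and a logarithmic term, with no penalty and no hold-out set. In the other two, superfluous gates do cause over-fitting, at a doubly logarithmic or a logarithmic rate. For the full two-input basis, with uniform instances and small balanced targets, we locate the point at which learning occurs. In Section 4, we use these results to correct the explanation of over-fitting by thin tails. The appendices contain the proofs.

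## 2 Preliminaries

**Instances and Error.** Instances are drawn from a distribution $D$ on $X=\{-1,1\}^n$ and labeled by a target $f:X\to\{-1,1\}$. The target is *balanced* if $\mathbf E_Df=0$. A sample $S$ consists of $m\ge1$ independent examples. The true error of $h$ is $E_D(h)=P_D(h\ne f)$.

**Gates.** A *basis* $B$ is a finite multiset of functions $\{-1,1\}^K\to\{-1,1\}$. We assume throughout that negating any one input permutes $B$, and that some gate depends on at least two inputs. An input is *pivotal* if flipping it flips the gate. The *sensitivity* $\lambda$ is the expected number of pivotal inputs of a uniformly random gate at a uniformly random point.

| Basis (with all input negations) | $\lambda$ |
|---|---|
| AND of three inputs | $3/4$ |
| AND of two inputs | $1$ |
| $B_2$, all sixteen two-input gates | $1$ |
| The ten gates of $B_2$ that depend on both inputs | $6/5$ |
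| Majority of three inputs | $3/2$ |

The definition also covers threshold neurons with $K$ inputs, finitely many biases, and weights from a finite set that is symmetric about zero.

**Model.** The first $n$ *nodes* of a circuit are the attributes. Each further node is a gate from $B$ whose $K$ wires lead to earlier nodes, with repetitions allowed. A hypothesis in $H_s$ consists of $s$ gates and an output wire, which leads to any node and may be negated. Different circuits count as different hypotheses. We write $\pi$ for the uniform distribution on $H_s$.

**ERM Learner.** The learner returns a hypothesis $h_L$ drawn uniformly from the members of $H_s$ with least empirical error.

**Notation.** If $f$ is computed by a member of $H_k$, we put
$$\kappa=(k+1)\ln(n+k+1).$$
Then $\ln|H_k|=O(\kappa)$, so the Occam bound for a learner who is told $k$ is $O(\kappa/m)$. Positive constants $c,C$ may change from line to line. They depend on $B$ and on parameters that are declared fixed, but never on $n,k,m,s$ or $D$.

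## 3 Expected Error Analysis

We first sketch the idea. A uniformly random circuit can be grown one gate at a time, and the natural time scale is the logarithm of the number of nodes. If a small fraction of the nodes distinguishes two given instances, this fraction changes at relative rate $\lambda-1$.

When $\lambda<1$, nearly all late nodes are constant. A node that varies is typically a copy of an early node, passed along by gates whose other inputs are constant. Two examples with different labels eliminate all constant hypotheses, and the remaining ones behave like small circuits. When $\lambda>1$, varying nodes keep colliding and lose their relation to the attributes. When $\lambda=1$, collisions become rare but never stop.

### 3.1 Generalization Error of $h_L$

**Theorem 1 (Upper Bounds)** *Let $f$ be a non-constant function computed by a member of $H_k$, and let $D$ be arbitrary. For all $s\ge\max(k,16)$ and $m\ge3$,*
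$$\mathbf E\,E_D(h_L)\le C\,\frac{\kappa+\ln m+\mathrm{pen}}{m},\qquad
\mathrm{pen}=\begin{cases}0&\text{if }\lambda<1,\\ (\ln m)^C\ln\ln s&\text{if }\lambda=1,\\ \ln s&\text{if }\lambda>1.\end{cases}$$
*For $B=B_2$, one may take $\mathrm{pen}=\ln\ln s$.*

The proof is in Appendix C. With three-input AND gates and large $s$, the model contains every Boolean function, and the bound is nevertheless independent of $s$.

### 3.2 When Superfluous Gates Do Harm

**Theorem 2 (Lower Bounds)** *Let $\ell(s)=\ln\ln s$ if $\lambda=1$, and $\ell(s)=\ln s$ if $\lambda>1$. There is a $c>0$, depending only on $B$, with the following property. Let $s\to\infty$, with $n/\ell(s)\to\infty$ and $n\le\sqrt s$. Let $D$ be uniform and $f$ be balanced. If $m\le c\,\ell(s)$, then $E_D(h_L)\to\frac12$ in probability.*

The proof is in Appendix D. Some growth of $n$ is unavoidable, because $O(2^n)$ examples suffice for any consistent learner to reach a fixed error.

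For example, let the target be one of $n=\lceil\ell(s)^2\rceil$ attributes, and fix a desired error in $(0,\frac12)$. A model with a fixed number of gates needs only $O(\ln\ell(s))$ examples. By Theorems 1 and 2, the model $H_s$ needs $\Theta(\ln s)$ examples if $\lambda>1$, and $(\ln\ln s)^{1+o(1)}$ if $\lambda=1$.

### 3.3 The Learning Curve for Two-Input Gates

**Theorem 3 (Limiting Learning Curve)** *Let $B=B_2$, let $D$ be uniform and let $f$ be balanced. Let $s\to\infty$, with $n/\ln\ln s\to\infty$ and $\kappa=o(\ln\ln s)$.*

*(a) For every fixed $e\in[0,\frac12)$,*
$$\pi(E_D(h)\le e)=(\ln s)^{-6+o(1)}.$$

*(b) For every fixed $\delta>0$, in probability,*
$$E_D(h_L)\to\begin{cases}\frac12&\text{if }m\le(5-\delta)\log_2\ln s,\\[2pt] 0&\text{if }m\ge(5+\delta)\log_2\ln s.\end{cases}$$

The proof is in Appendix E. The assumptions hold, for instance, for any fixed balanced function of finitely many attributes when $n=\lceil(\ln\ln s)^2\rceil$.

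The constant 5 arises as follows. At logarithmic time $\sigma$, a fraction of about $8/\sigma$ of the nodes is non-constant. Collisions deplete the copies of $f$ at three quarters of this rate, which gives the exponent 6. The competitors of these copies are the non-constant hypotheses. They have mass of order $1/\ln s$, and each fits the sample with probability about $2^{-m}$. The two groups balance when $2^m\approx(\ln s)^5$.

## 4 What Causes Over-Fitting?

Under their independence assumption, Scheffer and Joachims (1999, Theorem 3) obtain the large-model limit
$$\frac{\mathbf E_\pi\big[E_D(h)(1-E_D(h))^m\big]}{\mathbf E_\pi\big[(1-E_D(h))^m\big]}.\tag{1}$$
We can compare this expression with the actual behavior of circuits.

Let $\lambda<1$, and fix $n$, $D$ and a balanced target that the basis can compute. Then $(E_D(h)-\frac12)^2\le\frac14\mathrm{Var}_D(h)$. The $\pi$-average of the right side is $O(s^{\lambda-1})$ by Equation 5 of Appendix C. The distribution of error rates thus collapses to the point $\frac12$, and (1) tends to $\frac12$ for every fixed $m$. Yet Theorem 1 bounds the error uniformly in $s$. Thinning tails alone therefore do not cause over-fitting.

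For $B_2$, almost all hypotheses are constant. By Theorem 3(a), expression (1) tends to $\frac12$ for $m\le(6-\delta)\log_2\ln s$, although the learner already succeeds just above $5\log_2\ln s$.

Both discrepancies have one source. The constant hypotheses are numerous, but they fail together, which the independence assumption excludes. For circuits, the mass of good hypotheses has to be measured *relative to the mass of hypotheses that vary*. Lemmas 1 and 2 in Appendix A make this precise in a form that applies to any finite model.

## 5 Discussion and Related Work

### 5.1 Known Analyses of Random Consistent Hypotheses

Patarnello and Carnevali (1987) observed generalization in circuits of two-input gates trained by simulated annealing. Van den Broeck and Kawai (1990) studied numerically how many such circuits compute each function. Expression (1) also appears in the theory of exhaustive learning of Schwartz et al. (1990). Haussler et al. (1996) and Langford and McAllester (2004) give rigorous error bounds in terms of the true and the empirical distribution of error rates. Lemma 1 is a variant of the prior-mass argument of McAllester (1999).

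The closest recent result is that of Buzaglo et al. (2024), extended to noisy labels by Harel et al. (2024). They show that a random interpolating quantized network generalizes if a narrow network computes the target. Their architectures are layered, and their bounds grow with the width of the learner's network. Mingard et al. (2023) show experimentally that generalization deteriorates when neural networks enter a chaotic regime. We know of no earlier result for circuits that gives a size-independent guarantee or determines the dependence on $s$.

### 5.2 Random Formulas and Boolean Networks

Lefmann and Savický (1997) prove that a large random AND/OR formula has a limiting distribution, in which the probability of a function is bounded below in terms of its formula size. This yields a size-independent guarantee for large formulas. Theorem 1 is in terms of circuit size, and it holds although the probability of the target tends to zero. Brodsky and Pippenger (2005) and Mozeika et al. (2020) study the functions computed by random balanced formulas and layered networks.

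Several of our tools come from the theory of random Boolean networks. These are the recursion for pairs of instances (Derrida & Pomeau, 1986), the recursion for constant nodes (Flyvbjerg, 1988), and the critical value $\lambda=1$ (Shmulevich & Kauffman, 2004). Lemma 3 is a standard device of stochastic approximation (see Benaïm, 1999).

### 5.3 Limitations and Future Work

Our labels are noise-free. Our wires may lead to any earlier node, so strictly layered networks are not covered. We analyze the error of the ERM learner and do not provide an efficient implementation of it. For a general basis with $\lambda=1$, our two sample size bounds differ by a power of $\ln\ln\ln s$. Finally, Theorem 3 is a limit statement on a doubly logarithmic scale and should not be read as a numerical prediction for practical $s$.

## A Two Lemmas on the ERM Learner

Let $Z(S)$ be the $\pi$-mass of the hypotheses consistent with $S$. If $Z(S)>0$, then $h_L$ is drawn from $\pi$ conditioned on consistency. Put $w(h)=\min\{P_D(h=1),P_D(h=-1)\}$.

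**Lemma 1** *Let $m\ge3$, $\Lambda\ge0$ and $Q>0$. If $\mathbf E_\pi w(h)\le Q$ and $Z(S)\ge Qe^{-\Lambda}$ for every sample, then $\mathbf E\,E_D(h_L)\le(4\Lambda+4\ln m+3)/m$.*

**Proof.** Let $\varepsilon=4(\Lambda+\ln m)/m$, and assume $\varepsilon<1$. Let $h$ be consistent with $E_D(h)>\varepsilon$, and let $y$ be its more probable value. Since $E_D(h)\le w(h)+P_D(f\neq y)$, one of the following holds:

1. $h(x_i)\ne y$ for some instance $x_i$ of the sample;
2. $w(h)>\varepsilon/2$;
3. all labels equal $y$, although $P_D(f\ne y)>\varepsilon/2$.

The expected mass of such hypotheses of the first two kinds is at most
$$mQ(1-\varepsilon)^{m-1}+\frac{2Q}\varepsilon(1-\varepsilon)^m\le2mQe^{-\varepsilon(m-1)}.$$
Dividing by $Qe^{-\Lambda}$ shows that one of them is returned with probability at most $2/m$. The sample admits the third case with probability at most $2e^{-\varepsilon m/2}\le1/m$. ∎

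For an even integer $J$, define
$$\Delta(\mathbf x)=\mathbf E_\pi\prod_{i=1}^J\frac{h(x_i)-h(x_i')}2,\qquad \Delta_J=\big(\mathbf E\,\Delta(\mathbf x)^2\big)^{1/2},$$
where the $2J$ instances in $\mathbf x$ are drawn independently from $D$.

Let $f$ be balanced, and let $D_\pm$ be $D$ conditioned on $f=\pm1$. Then $\langle h,f\rangle=1-2E_D(h)$ is the mean of $(h(x)-h(x'))/2$ for $x\sim D_+$ and $x'\sim D_-$. The covariance $\mathrm{cov}_\pm(h,h')$ under $D_\pm$ is half the mean of $(h(x)-h(x'))(h'(x)-h'(x'))$ for independent $x,x'\sim D_\pm$. Expanding $J$-th powers and using $D_\pm\le2D$ gives
$$\mathbf E_\pi\langle h,f\rangle^J\le4^J\Delta_J,\qquad \mathbf E_{\pi\otimes\pi}\,\mathrm{cov}_\pm(h,h')^J\le8^J\Delta_J^2.\tag{2}$$

**Lemma 2** *Fix an even $J\ge2$ and $b\in(0,1)$. Put $\rho=(1-b)/2$ and $\omega=\pi(|\mathbf E_Dh|\le b)$. Along any sequence of problems with balanced targets for which $m^J\Delta_J/(\rho^m\omega)\to0$, we have $E_D(h_L)\to\frac12$ in probability.*

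**Proof.** Choose $\gamma=o(1/m)$ such that $\gamma^{-J}\Delta_J=o(\rho^m\omega)$. By (2), the hypotheses with $|\langle h,f\rangle|>\gamma$ have mass $o(\rho^m\omega)$. Likewise, the pairs with $\mathrm{cov}_+>\gamma$ or $\mathrm{cov}_->\gamma$ have mass $o(\rho^{2m}\omega^2)$.

Let $G=\{h:|\mathbf E_Dh|\le b,\ |\langle h,f\rangle|\le\gamma\}$, so that $\pi(G)=(1-o(1))\omega$. Each $h\in G$ is correct under $D_\pm$ with a probability $p_\pm(h)\ge\rho-\gamma/2$. Condition on the sequence of labels, and let $Z_G$ be the mass of the consistent members of $G$. Its mean $z$ is at least $(1-o(1))\rho^m\omega$.

Two hypotheses are both correct under $D_\pm$ with probability $p_\pm(h)p_\pm(h')+\mathrm{cov}_\pm(h,h')/4$. Hence
$$\mathbf EZ_G^2\le z^2(1+C\gamma)^m+o(z^2)=(1+o(1))z^2,$$
uniformly in the labels. By Chebyshev's inequality, $Z(S)\ge z/2$ with probability $1-o(1)$. In that case, $|\langle h_L,f\rangle|>\gamma$ has conditional probability $o(1)$. ∎

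## B Growing a Random Circuit

Under $\pi$, all gates and wires are chosen independently and uniformly. We continue this process forever. A hypothesis from $H_s$ is then a uniformly random one of the first $N=n+s$ nodes, with a random sign.

Given a starting index $t_0\ge n$, define the clock $\sigma_t=\sum_{j=t_0+1}^t1/j$. It satisfies
$$\ln\frac{t+1}{t_0+1}\le\sigma_t\le\ln\frac t{t_0}.$$
Let $z_t$ be the average, over the first $t$ nodes, of some $[0,1]$-valued property of a node. Its *drift* $d_t$ is the conditional expectation of that property for node $t+1$, minus $z_t$. Thus
$$z_{t+1}=z_t+\frac{d_t+\zeta_{t+1}}{t+1},$$
with martingale differences $|\zeta_j|\le1$. We write $z(\sigma)=z_t$ and $d(\sigma)=d_t$ for $\sigma\in[\sigma_t,\sigma_{t+1})$. Statements about derivatives are meant almost everywhere.

**Lemma 3** *Let $\delta\in(0,1]$. Whatever the first $t_0$ nodes are, with probability at least $1-Ce^{-c\delta^2t_0}$ there is a continuous, piecewise linear $\tilde z$ with $\tilde z'=d$ and $|\tilde z-z|\le\delta e^{-\sigma/4}$ for all $\sigma\ge0$.*

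**Proof.** We may assume $\delta^2t_0\ge2$. The series $R_t=\sum_{j>t}\zeta_j/j$ converges almost surely, and $z_t+R_t$ has increments $d_t/(t+1)$. Let $\tilde z$ be its linear interpolation. The maximal form of Azuma's inequality gives
$$P\Big(\sup_{t\ge2^it_0}|R_t|>y\Big)\le2\exp(-y^22^it_0/8).$$
Take $y=\frac\delta22^{-(i+1)/4}$ and sum over $i\ge0$. If $2^it_0\le t<2^{i+1}t_0$ and $\sigma\in[\sigma_t,\sigma_{t+1})$, then $e^\sigma\le(t+1)/t_0\le2^{i+1}$. Outside the exceptional events, therefore, $|\tilde z-z|\le|R_t|+1/(t+1)\le\delta e^{-\sigma/4}$. ∎

We will use the inequality $e^{-\sigma/4}\le4/(\sigma+1)$ and two comparison rules for large $\sigma$. Both follow by integrating $(\sigma^Ay)'$.

- **(R1)** If $y'\le-Ay/\sigma+C\sigma^{-1-A'}$ with $A'<A$, then $y\le C'\sigma^{-A'}$.
- **(R2)** If $y'\ge-Ay/\sigma+c\sigma^{-2}$ with $A>1$, then eventually $y\ge c'/\sigma$.

A node *splits* two instances if it takes different values on them. Let $q_t$ be the fraction of nodes that split a given pair. By negation invariance, a new gate behaves as if it saw a uniformly random input on the first instance, with each bit flipped independently with probability $q_t$ on the second. The drift is therefore $\varphi(q_t)-q_t$, where
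$$\varphi(q)=\tfrac12\big(1-\psi(1-2q)\big),\qquad\psi(y)=\sum_jW_jy^j.$$
Here $W_j\ge0$ is the average Fourier weight of a gate at degree $j$, and $\psi(1)=1$, $\psi'(1)=\lambda$ (O'Donnell, 2014, Chapter 2).

Some $W_j$ with $j\ge2$ is positive. For such $j$ and $|y|\le1$,
$$y^j-1+j(1-y)=(1-y)^2\sum_{l=1}^{j-1}(1+y+\dots+y^{l-1})\ge(1-y)^2.$$
Hence there is an $a>0$ with
$$\varphi(q)\le\lambda q-aq^2\qquad(0\le q\le1).\tag{3}$$

If a gate never has two pivotal inputs, then an input that is pivotal at one point is pivotal at all neighboring points, and hence everywhere. Such a gate is a literal or a constant. After decreasing $a$, we may therefore assume that a random gate has at least two pivotal inputs with probability at least $a$.

Call a tuple of instances *typical* if all its pairwise Hamming distances lie in $[n/3,2n/3]$. A uniformly random tuple of fixed length is typical with probability at least $1-Ce^{-cn}$.

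**Lemma 4** *Let $t_0=n$. For a typical pair, with probability at least $1-Ce^{-cn}$ and for all $\sigma\ge2$,*
$$q(\sigma)=\begin{cases}\dfrac1{\psi''(1)\sigma}+O\Big(\dfrac{\ln\sigma}{\sigma^2}\Big)&\text{if }\lambda=1,\\[8pt] q^*+O(e^{-c\sigma})&\text{if }\lambda>1,\end{cases}$$
*where $q^*\in(0,\frac12]$ depends only on $B$.*

**Proof.** Apply Lemma 3 with a small fixed $\delta$.

Let $\lambda=1$. Then $-Cq^2\le\tilde q'\le-aq^2$. For large $C_0$, the inequality $\tilde q\ge C_0/(\sigma+1)$ implies $q\ge\tilde q/2$, and so $\tilde q'\le-C_0/(\sigma+1)^2$. For small $c_0$ and $\delta\le c_0/4$, the inequality $\tilde q\le c_0/(\sigma+1)$ implies $q\le2c_0/(\sigma+1)$, and so $\tilde q'\ge-c_0/(\sigma+1)^2$. Thus $\tilde q$ stays between these two barriers. Since $q-\varphi(q)=\psi''(1)q^2+O(q^3)$, we get $(1/\tilde q)'=\psi''(1)+O(1/(\sigma+1))$. Integration gives the claim.

Let $\lambda>1$. By strict convexity, $\psi$ has exactly one fixed point $y^*$ in $[0,1)$, and $\psi'(y^*)<1$. On $(-1,0)$ we have $\psi(y)\ge\sum_{j\text{ odd}}W_jy^j>y$. Put $q^*=(1-y^*)/2$. Then $(q-q^*)(\varphi(q)-q)\le-c(q-q^*)^2$ on $I=[q^*/2,3/4]$. While $\tilde q\in I$,
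$$|\tilde q-q^*|'\le-c|\tilde q-q^*|+C\delta e^{-\sigma/4}.$$
For small $\delta$, the function $\tilde q$ starts in $I$, cannot leave it, and converges at an exponential rate. ∎

## C Proof of Theorem 1

Put $T=n+k$. With probability at least $(|B|T^K)^{-k}\ge e^{-C\kappa}$, the first $k$ gates are those of a given circuit for $f$. Unless stated otherwise, expectations in this appendix are conditional on this event.

Let $S'$ consist of the sample instances and two instances on which $f$ differs. A *copy* is a node that agrees on $S'$ with $f$ or with $-f$. Let $M_t\ge1$ count the copies among the first $t\ge T$ nodes. Then $Z(S)\ge e^{-C\kappa}\,\mathbf EM_N/(2N)$.

**The case $\lambda>1$.** Use $M_N\ge1$ and Lemma 1 with $Q=1$.

For the other cases, suppose that node $t+1$ is a copy with conditional probability at least $r_tM_t/t$. A new copy increases $\sum_{i<M_t}1/i$ by $1/M_t$, and this sum is at most $1+\ln M_t$. By Jensen's inequality,
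$$\mathbf EM_N\ge\exp\Big(-1+\sum_{t=T}^{N-1}\frac{\mathbf Er_t}t\Big).$$

Let $\beta_t$ be the fraction of nodes that are not constant on $S'$. A gate is a copy if one wire leads to a copy, the others lead to constant nodes, and that wire is pivotal. These events are disjoint for different wires, because copies are not constant. For $\lambda\le1$ we may thus take $r_t=\lambda(1-\beta_t)^{K-1}\ge\lambda-K\beta_t$. This gives
$$Z(S)\ge e^{-C\kappa}N^{\lambda-1}\exp\Big(-K\sum_{t=T}^{N-1}\frac{\mathbf E\beta_t}t\Big).\tag{4}$$

**The case $\lambda<1$.** By (3), for every pair of instances and any first $t_0$ nodes,
$$\mathbf Eq_t\le e^{-(1-\lambda)\sigma_t}\le\Big(\frac{t_0+1}{t+1}\Big)^{1-\lambda}.\tag{5}$$
With $t_0=T$, this gives $\mathbf E\beta_t\le\min\{1,(m+1)(\frac{T+1}{t+1})^{1-\lambda}\}$. The sum in (4) is therefore at most $C\ln m$.

Now apply (5) without conditioning, with $t_0=n$. Since $w(h)$ is at most the probability that $h$ splits a random pair, $\mathbf E_\pi w(h)\le Q:=((n+1)/N)^{1-\lambda}$. The powers of $N$ in $Q$ and in (4) cancel, so Lemma 1 applies with $\Lambda=C(\kappa+\ln m)$.

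**The case $\lambda=1$.** Fix $x_0\in S'$. The *deviation set* $A$ of a node consists of the points of $S'$ at which its value differs from its value at $x_0$. For $U\subseteq S'$, let $\beta_U$ be the fraction of nodes whose deviation set meets $U$. Put $\bar\beta_j=\max_{|U|\le j}\beta_U$. We claim that, for $|U|\le j^2$, the drift of $\beta_U$ is at most
$$-a\beta_U^2+3K^2\beta_U\bar\beta_j.\tag{6}$$

Suppose first that the deviation sets of the $K$ inputs are pairwise disjoint within $U$. Then the gate can deviate on $U$ only if an input that deviates on $U$ is pivotal at $x_0$. The set of pivotal wires is independent of where the wires lead. Its size $i$ has mean 1 and is at least 2 with probability at least $a$. This event thus has probability at most $\mathbf E[1-(1-\beta_U)^i]\le\beta_U-a\beta_U^2$.

It remains to bound the probability that two independent deviation sets $A,A'$ meet within $U$. The case $1\le|A\cap U|\le j$ contributes at most $\beta_U\bar\beta_j$. A set with $|A\cap U|>j$ is hit by $j$ random points of $U$ with probability at least $\frac12$. Such sets therefore have frequency at most $2\bar\beta_j$, and they contribute at most $2\bar\beta_j\beta_U$. A union bound over pairs of wires proves (6).

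Take $t_0=T+\lceil C_1(m+\ln\ln s)\rceil$ with $C_1$ large. With probability at least $1-1/\ln s$, Lemma 3 holds with $\delta=1$ for all of the at most $2^{m+2}$ sets $U$. We work on this event.

Suppose $\bar\beta_j\le b/(\sigma+1)$ for all $\sigma$, where $b\ge1$, and let $|U|\le j^2$. Let $C_2$ be a large constant. Whenever $\tilde\beta_U\ge C_2b/(\sigma+1)$, we have $\beta_U\ge\tilde\beta_U/2$, and (6) gives
$$\tilde\beta_U'\le-a\tilde\beta_U^2/8\le-C_2b/(\sigma+1)^2.$$
So $\tilde\beta_U$ never crosses this barrier, and $\bar\beta_{j^2}\le2C_2b/(\sigma+1)$.

The same barrier argument with (3) gives $\bar\beta_2\le2\bar\beta_1\le C/(\sigma+1)$. After $\lceil\log_2\log_2(m+2)\rceil$ squarings, we reach
$$\beta_t\le\frac{C(\ln m)^C}{\sigma_t+1}\qquad(t\ge t_0).$$
These terms contribute at most $C(\ln m)^C\ln\ln s$ to the sum in (4). The terms with $t<t_0$ contribute at most $1+\ln(t_0/T)$. The exceptional event contributes at most $(1+\ln(1+s))/\ln s$. Lemma 1 with $Q=1$ completes this case.

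**The case $B=B_2$.** Take $S'=X$ and $t_0=T$. A gate with exactly one non-constant input is non-constant with probability $\frac12$. With two such inputs, the probability is at most $\frac78$. The drift of $\beta_t$ is thus at most $-\beta_t^2/8$. Jensen's inequality gives $1/\mathbf E\beta_{t+1}\ge1/\mathbf E\beta_t+1/(8(t+1))$, and so
$$\mathbf E\beta_t\le\frac8{8+\sigma_t}.\tag{7}$$

A copy is passed on with probability $\frac12$ if the other input is constant or is also a copy. Otherwise, it is passed on with probability at least $\frac18$. We may therefore take $r_t=1-\frac34\beta_t$. Since
$$\sum_{t=T}^{N-1}\frac1{t(8+\sigma_t)}\le\frac18+\ln\Big(1+\frac{\sigma_N}8\Big),$$
we obtain
$$\pi(h=f)\ge e^{-C\kappa}(\ln s)^{-6}.\tag{8}$$
Lemma 1 with $Q=1$ completes the proof. ∎

## D Proof of Theorem 2

Let $t_0=n$ and $\tau=\sigma_N$, so that $\tau=\Theta(\ln s)$. Atypical tuples and the exceptional events of Lemmas 3 and 4 have probability at most $Ce^{-cn}$. This is smaller than every fixed power of $e^{-\ell(s)}$ and is absorbed in the estimates below.

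For $J=2$, the quantity $2\Delta(\mathbf x)$ is a sum of two splitting probabilities minus a sum of two others. The leading terms in Lemma 4 cancel. Hence $\Delta_2=O(\tau^{-2}\ln\tau)$ if $\lambda=1$, and $\Delta_2=O(s^{-c})$ if $\lambda>1$. By Lemma 2, it suffices to find a fixed $b<1$ with $\omega\ge c/\tau$ in the first case and $\omega\ge c$ in the second.

Let $V(h)=(1-(\mathbf E_Dh)^2)/2$ be the probability that $h$ splits a random pair. If $\lambda>1$, then $\mathbf E_\pi V\to q^*$. So $\pi(V\ge q^*/2)\ge q^*/2-o(1)$, as required.

Let $\lambda=1$. Take a typical tuple consisting of two pairs, with splitting fractions $q_1$ and $q_2$. Let $r$ be the fraction of nodes that split both pairs. Let $\beta$ be the fraction that are not constant on the four points. By Lemma 4, $\beta=O(1/\sigma)$. A new gate splits both pairs with probability at least
$$r(1-\beta)^{K-1}+|B|^{-1}(q_1-r)(q_2-r)(1-\beta)^{K-2}.$$

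The first term accounts for a single non-constant input. For the second, choose a gate and a point at which two inputs $j,j'$ are pivotal. Suppose that wire $j$ splits only the first pair, wire $j'$ splits only the second, and the other wires are constant. Some choice of input negations matches all the unsplit values to the chosen point, and the resulting gate splits both pairs.

Thus $\tilde r'\ge-C\tilde r/\sigma+c/\sigma^2$ for large $\sigma$, and (R2) gives $r\ge c/\sigma$. Averaging over tuples yields $\mathbf E_\pi V^2\ge c/\tau$, whereas $\mathbf E_\pi V\le C/\tau$. Since $\mathbf E_\pi V^2\le\theta\,\mathbf E_\pi V+\pi(V>\theta)$, a small fixed $\theta$ gives $\pi(V>\theta)\ge c/\tau$. ∎

## E Proof of Theorem 3

Again $t_0=n$, $\tau=\sigma_N=\Theta(\ln s)$, and terms of size $e^{-cn}$ are negligible. Fix a typical tuple of $J$ pairs of instances. The *pattern* of a node is its vector of values on these $2J$ points. Let $\mu(\sigma)$ be the law of the pattern of a random node with a random sign.

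Write $\mu*\nu$ for the law of $g(u,v)$, applied coordinatewise, where $u\sim\mu$, $v\sim\nu$ and $g\in B_2$ are independent. This operation extends to a symmetric bilinear map on signed measures, with $\|\mu*\nu\|\le\|\mu\|\|\nu\|$ in the $\ell^1$ norm. For $B_2$ we have $\varphi(q)=q-q^2/2$. We work on the event of Lemmas 3 and 4, on which
$$\tilde\mu'=\mu*\mu-\mu,\qquad\|\tilde\mu-\mu\|=O(e^{-\sigma/4}),$$
and any two of the points are split by a fraction $(2+o(1))/\sigma$ of the nodes. Constants may depend on $J$, but not on the tuple.

### E.1 A Reference Process

Consider idealized nodes that take the value 1 independently at each point, with a probability $p$. A gate maps two independent such nodes to another one, which defines $*$ on laws of $p$. Let $\xi(\sigma)$ solve $\xi'=\xi*\xi-\xi$, with $\xi(0)$ concentrated at $\frac12$. Explicitly (Wild, 1951),
$$\xi(\sigma)=\sum_{j\ge1}e^{-\sigma}(1-e^{-\sigma})^{j-1}\xi_j,\qquad\xi_1=\xi(0),\qquad\xi_j=\frac1{j-1}\sum_{i=1}^{j-1}\xi_i*\xi_{j-i}.$$
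The induced law $\nu(\sigma)$ of patterns solves $\nu'=\nu*\nu-\nu$. It is invariant under negation and under permutations of the points. Its splitting probability obeys $q'=-q^2/2$, so $q=2/(\sigma+4)$. The mass $\beta=\xi(0<p<1)$ obeys $\beta'=-\beta^2/8$, so $\beta=8/(\sigma+8)$.

We show that almost all of this mass stays away from $p=0$ and $p=1$. Put $w=\min(p,1-p)$, $\theta_0=\frac1{16}$, $\theta_r=\theta_{r-1}^2$ and $F_r=\xi(w\ge\theta_r)$. From $q\le F_0/2+\beta/8$, we get $\beta/4\le F_0\le F_r\le\beta$.

Up to output negation, there are eight equally likely gates. They transform the values $w,w'$ of two inputs as follows.

- Six gates give $0$, $w$, $w'$, $ww'$, $w(1-w')$ and $w'(1-w)$.
- The other two (OR and XOR) give at least $\min\{\max(w,w'),\frac14\}$.

With $d_r=F_r-F_{r-1}$, we have
$$P(ww'\ge\theta_r)\ge F_{r-1}^2\ge F_r^2-2\beta d_r,\qquad P(w(1-w')\ge\theta_r)\ge F_r-\beta d_r.$$
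Summing over the gates gives $F_r'\ge-F_r^2/8-\beta d_r/2$. Hence $(1/F_r)'\le\frac18+8d_r/\beta$. Sum this over $r=1,\dots,R$ and integrate, using $\sum_rd_r\le\beta$ and $F_r\le F_R$. We obtain
$$F_R(\sigma)\ge\Big(1+\Big(\frac18+\frac8R\Big)\sigma\Big)^{-1}.\tag{9}$$

Next let $Y_b=\xi(|1-2p|\le b)$ for $b<1$. XOR multiplies the values $|1-2p|$ of its inputs, so $Y_{b^2}'\ge-\beta Y_{b^2}+Y_b^2/8$. Start from $Y_{7/8}=F_0$ and apply (R2) finitely often. For every fixed $b\in(0,1)$ and large $\sigma$, this gives
$$Y_b(\sigma)\ge c/\sigma.\tag{10}$$

### E.2 The Circuit Approaches the Reference Process

We claim that
$$\|\mu-\nu\|=O(\sigma^{-5/4}).\tag{11}$$
For a set $U$ of points, let $\chi_U(u)=\prod_{i\in U}u_i$ and $\delta_U=\int\chi_U\,d(\mu-\nu)$. This coefficient vanishes if $U$ is empty or $|U|$ is odd. We bound the others by induction on $|U|$.

With $\bar\mu=(\mu+\nu)/2$, we have $\mu*\mu-\nu*\nu=2(\mu-\nu)*\bar\mu$. Fix the second input $v$, and let $U_\pm=\{i\in U:v_i=\pm1\}$. The maps $g(\cdot,1)$ and $g(\cdot,-1)$ are independent, uniformly random unary functions. Therefore
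$$\mathbf E_g\,\chi_U(g(u,v))=\tfrac14\big(1+\chi_{U_+}(u)\big)\big(1+\chi_{U_-}(u)\big)$$
if both $|U_\pm|$ are even, and the expectation is zero otherwise. If $v$ is constant on $U$, the value is $(1+\chi_U(u))/2$. The remaining $v$ have $\bar\mu$-mass $O(1/\sigma)$. Hence
$$\tilde\delta_U'=-r_U\delta_U+O(1/\sigma)\max_{V\subsetneq U}|\delta_V|.$$

For $|U|=2$, the rate $r_U$ is the $\bar\mu$-probability that $v$ is not constant on $U$, which is $(2+o(1))/\sigma$. For $|U|\ge4$, the rate is at least half that probability. A pattern that is not constant on three points splits exactly two of their three pairs, so the probability is then at least $(3-o(1))/\sigma$. In both cases $r_U\ge(\frac32-o(1))/\sigma$. Induction and (R1), applied to $|\tilde\delta_U|$, prove (11).

Averaging (11) over tuples shows that each fixed moment of $P_D(h=1)$ under $\pi$ is within $O(\tau^{-5/4})$ of the corresponding moment of $\xi(\tau)$. Fix $b\in(0,1)$ and a small $\theta>0$. Choose a polynomial $\Phi$ with $-\theta\le\Phi\le1$ on $[0,1]$, such that $\Phi\ge\frac12$ where $|1-2p|\le b/2$ and $\Phi\le0$ where $|1-2p|\ge b$. Integrating $2p(1-p)\Phi(p)$ and using (10) gives
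$$\pi(|\mathbf E_Dh|\le b)\ge\frac3{16}Y_{b/2}(\tau)-\frac{2\theta}\tau-O(\tau^{-5/4})\ge\frac c\tau.\tag{12}$$

### E.3 The Exponent 6

We claim that for every fixed $\eta\in(0,\frac18)$ there is an even $J$ with
$$\Delta_J=O(\tau^{-6+2\eta}).\tag{13}$$

Let $T_i$ swap the two points of pair $i$. For $U\subseteq\{1,\dots,J\}$, put
$$\mu_U=\prod_{i\in U}\frac{1-T_i}2\prod_{i\notin U}\frac{1+T_i}2\;\mu.$$
These components sum to $\mu$. Since $T_i(\mu*\nu)=T_i\mu*T_i\nu$, we have
$$(\mu*\mu)_U=\sum_{V\triangle W=U}\mu_V*\mu_W.$$
The law $\nu$ is invariant under swaps. By (11), $\|\mu_\emptyset-\nu\|$ and all $\|\mu_U\|$ with $U\ne\emptyset$ are therefore $O(\sigma^{-5/4})$.

We now bound $\|\mu_U*\mu_\emptyset\|$ for $U\neq\emptyset$. Let $\alpha$ be the signed measure on one pair with mass $\frac12$ at $(1,-1)$ and $-\frac12$ at $(-1,1)$. On each orbit of the swaps, $\mu_U$ is a multiple of a product measure over the pairs. Its factors are $\alpha$ for $i\in U$ and swap-invariant probability measures for $i\notin U$. Similarly, $\mu_\emptyset$ is a mixture of uniform measures on orbits, which are also products.

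Fix a gate $g$, an orbit for the first input, and the orbit of a pattern $v$ for the second. The image is again a product measure. Its factors for $i\notin U$ have norm 1. Its factor for $i\in U$ is antisymmetric, and hence a multiple of $\alpha$. To find the multiple, integrate half the difference of the two coordinates. With $a_\pm=(g(1,\pm1)-g(-1,\pm1))/2$, the multiple is

- $a_+$ if $v$ equals $1$ on both points of the pair;
- $a_-$ if $v$ equals $-1$ on both;
- $(a_++a_-)/2$ if $v$ splits the pair.

Let $\Gamma(v)$ be the average over $g$ of the absolute product of these multiples. Then $\|\mu_U*\mu_\emptyset\|\le\|\mu_U\|\int\Gamma\,d\mu_\emptyset$.

The numbers $a_\pm$ are independent and take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Thus $\Gamma\le\frac12$ always. If $v$ splits at least $l\ge1$ pairs of $U$, then $\Gamma(v)\le\frac18+2^{-l-1}$. It follows that
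$$1-2\int\Gamma\,d\mu_\emptyset\ge\Big(\frac34-2^{-l}\Big)\,\mu_\emptyset(v\text{ splits at least }l\text{ pairs of }U).$$

An idealized node with $w\ge\theta_R$ splits each pair independently with probability at least $\theta_R$. Choose $l$ and $R$ large, and then $J_0$ large, all depending only on $\eta$. By (9) and (11), the right side is at least $(6-\eta)/\sigma$ for all $|U|\ge J_0$ and large $\sigma$.

If $V\triangle W=U$, then one of $V,W$ has at least $|U|/2$ elements. For $|U|\ge J_0$, the norms $y_U=\|\tilde\mu_U\|$ therefore satisfy
$$y_U'\le-\frac{6-\eta}\sigma\,y_U+C\sigma^{-5/4}\max_{|V|\ge|U|/2}y_V+Ce^{-\sigma/4}.$$
By induction with (R1), $y_U=O(\sigma^{-(5+i)/4})$ whenever $|U|\ge2^iJ_0$, for $i=0,\dots,18$. One further step gives $y_U=O(\sigma^{-6+2\eta})$ for $|U|\ge2^{19}J_0$.

Take $J=2^{19}J_0$. The product that defines $\Delta(\mathbf x)$ is bounded by 1 and antisymmetric in every pair. Its integral against $\mu(\tau)$ is thus at most $\|\mu_{\{1,\dots,J\}}(\tau)\|$ in absolute value. Averaging over circuits and tuples proves (13).

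### E.4 Conclusion of the Proof

Part (a) follows from (8) in one direction. In the other, it follows from (2), (13) and Markov's inequality, since $\eta$ is arbitrary.

Let $m\le(5-\delta)\log_2\ln s$. By (12) and (13), the ratio in Lemma 2 is at most
$$Cm^J\Big(\frac2{1-b}\Big)^m\tau^{-5+2\eta}.$$
This tends to zero if $b$ and $\eta$ are small in terms of $\delta$. Hence $E_D(h_L)\to\frac12$.

Let $m\ge(5+\delta)\log_2\ln s$. Fix $\varepsilon>0$, and fix $\gamma>0$ small in terms of $\delta$. By (8), $Z(S)\ge\tau^{-6-o(1)}$ for every sample. The hypotheses with error above $\varepsilon$ fall into three groups.

1. Constant hypotheses. One of them is consistent only if all labels agree, which has probability $2^{1-m}$.
2. Non-constant hypotheses with error at least $\frac12-\gamma$. Their mass is at most $8/\tau$, by (7) started at $t_0=n$. Their expected consistent mass is at most $(8/\tau)(\frac12+\gamma)^m=O(\tau^{-6-\delta/2})$.
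3. Hypotheses with error in $(\varepsilon,\frac12-\gamma)$. By part (a), their expected consistent mass is at most $\tau^{-6+o(1)}e^{-\varepsilon m}\le\tau^{-6-5\varepsilon+o(1)}$.

Dividing the last two masses by the lower bound on $Z(S)$ gives $P(E_D(h_L)>\varepsilon)\to0$. ∎

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1987). Occam's razor. *Information Processing Letters*, *24*.

Brodsky, A., & Pippenger, N. (2005). The Boolean functions computed by random Boolean formulas or how to grow the right function. *Random Structures & Algorithms*, *27*.

Buzaglo, G., Harel, I., Nacson, M. S., Brutzkus, A., Srebro, N., & Soudry, D. (2024). How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In *ICML*.

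Derrida, B., & Pomeau, Y. (1986). Random networks of automata: A simple annealed approximation. *Europhysics Letters*, *1*.

Flyvbjerg, H. (1988). An order parameter for networks of automata. *Journal of Physics A*, *21*.

Harel, I., Hoza, W., Vardi, G., Evron, I., Srebro, N., & Soudry, D. (2024). Provable tempered overfitting of minimal nets and typical nets. In *NeurIPS*.

Haussler, D., Kearns, M., Seung, H. S., & Tishby, N. (1996). Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, *25*.

Langford, J., & McAllester, D. (2004). Computable shell decomposition bounds. *Journal of Machine Learning Research*, *5*.

Lefmann, H., & Savický, P. (1997). Some typical properties of large AND/OR Boolean formulas. *Random Structures & Algorithms*, *10*.

McAllester, D. (1999). Some PAC-Bayesian theorems. *Machine Learning*, *37*.

Mingard, C., Rees, H., Valle-Pérez, G., & Louis, A. A. (2023). Deep neural networks have an inbuilt Occam's razor. arXiv:2304.06670.

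Mozeika, A., Li, B., & Saad, D. (2020). Space of functions computed by deep-layered machines. *Physical Review Letters*, *125*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Patarnello, S., & Carnevali, P. (1987). Learning networks of neurons with Boolean logic. *Europhysics Letters*, *4*.

Scheffer, T., & Joachims, T. (1999). Expected error analysis for model selection. Manuscript; short version in *ICML-99*.

Schwartz, D. B., Samalam, V. K., Solla, S. A., & Denker, J. S. (1990). Exhaustive learning. *Neural Computation*, *2*.

Shmulevich, I., & Kauffman, S. A. (2004). Activities and sensitivities in Boolean network models. *Physical Review Letters*, *93*.

Van den Broeck, C., & Kawai, R. (1990). Learning in feedforward Boolean networks. *Physical Review A*, *42*.

Wild, E. (1951). On Boltzmann's equation in the kinetic theory of gases. *Proceedings of the Cambridge Philosophical Society*, *47*.
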